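# The entropy of sparse exchangeable networks that can be reconstructed from one induced subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grand canonical ensembles of sparse exchangeable networks have been proposed as priors for reconstructing a network of unknown size from an induced subgraph. Here we determine how far any ensemble and any inference method can go in this task. We fix a degree distribution with finite maximum degree $K\geq3$, observe each of the $N$ nodes independently with a fixed probability $q<1$, and ask for the exact network up to relabelling. We prove that the largest structural entropy of a microcanonical ensemble allowing this is $[C(q)+o(1)]N\ln N$. The function $C(q)$ is explicit, and it is positive exactly when $q>1/(K-1)$. At this threshold the largest entropy is $N/(\ln N)^{\Theta(1)}$, and below it is $N^{1-\Theta(1/\ln\ln N)}$. For the maximum entropy ensemble we find, to leading order, how many links must be missed by a guess with $O(N)$ links. Finally, for any $q_\star<1$ above the percolation threshold of that ensemble, we construct an ensemble that is indistinguishable from it when $q<q_\star$ and exactly reconstructible when $q>q_\star$.

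## I. Introduction

Network data often cover only part of the nodes of a system, and network ensembles supply the prior knowledge needed to say something about the rest. When node labels carry no information the ensemble should be exchangeable. Bianconi introduced sparse exchangeable ensembles with given degree distribution [1] and extended them to grand canonical ensembles, in which the number of nodes is also random [2]. Given an induced subgraph, Ref. [2] derives a posterior for the size and the degrees of the network, and proposes to use it for reconstructing the unobserved part. It does not quantify how accurate the reconstruction can be, or whether another ensemble would do better.

Reconstruction competes with entropy. An ensemble containing a single network is trivial to reconstruct, while a very broad ensemble leaves most of the unobserved links undetermined. For exchangeable ensembles the relevant quantity is the structural entropy, i.e. the entropy of the unlabelled network [3,4]. In this paper we ask how much structural entropy is compatible with exact reconstruction.

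Several neighbouring problems have been studied. The probability of an induced subgraph in a random network with given degrees is known asymptotically [5]. Entropy arguments have been used to limit reconstruction from other kinds of data [6,7]. The closest work is that of McGregor and Sengupta [8], who ask how many independent random induced subgraphs determine a graph. The same question has recently been studied for the degree sequence [9]. Here only one subgraph is available, and we optimize over the ensemble. [Our problem also differs from that of codes correcting node erasures [10,11]. There the nodes keep their labels and the degrees are unconstrained, so the positions of the missing entries of the adjacency matrix are known.] To our knowledge the optimal entropy has not been determined before, even for regular networks.

Here we compute it for bounded degree distributions and fixed sampling probability. The main difficulty is that the upper bound has to hold for every network, whatever its degree correlations and short cycles. We obtain it from an inequality stating that, at given degrees, percolation leaves asymptotically the most long cycles when the network is a disjoint union of random regular networks. We then find the much smaller entropy scales at and below the percolation threshold, and we draw the consequences for the ensemble of Ref. [2].

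Some of our tools are borrowed. Discounting short cycles is the idea behind Elek's combinatorial cost [12]. Inserting links in random order comes from the theory of minimal spanning forests [13], and message passing bounds for percolation appear in Refs. [14,15]. The constructions use random coding [16], soft covering [17], and indexed blocks protected by a Reed–Solomon code, as in DNA storage [18].

## II. Exchangeable ensembles and their sampled subgraphs

### A. The reconstruction problem

We fix a degree distribution $p(k)$ on $1\le k\le K$, with $K\ge3$ and $p(K)>0$. We take the $p(k)$ rational, and let $N\to\infty$ along the sizes for which every $Np(k)$ is an even integer. We indicate with $\mathcal G_N$ the set of unlabelled simple networks with $N$ nodes and degrees between $1$ and $K$, in which the number of nodes of each degree $k$ differs from $Np(k)$ by at most $N^{2/3}$. An exchangeable ensemble is the same thing as a distribution on unlabelled networks followed by a uniformly random labelling, so we work without labels.

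Each node of $G$ is sampled independently with a fixed probability $0<q<1$, and we observe the induced subgraph $\hat G$. Conditionally on the number of sampled nodes, this is the observation considered in Ref. [2]. A *rule* is any map, possibly random, from samples to networks. Drawing from a posterior is one example.

We define $\Sigma_N(q)$ as the logarithm of the largest number of networks in $\mathcal G_N$ that a single rule returns correctly, each with probability at least $1/2$. Thus $\Sigma_N(q)$ is the structural entropy of the largest reconstructible microcanonical ensemble.

Throughout, $a$ and $A$ denote positive constants that may change from line to line. They may depend on the fixed parameters, but not on $N$ or on the network. "With high probability" means with probability tending to one.

### B. The cycles of the sample in two reference ensembles

We will use two ensembles.

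1. *The maximum entropy ensemble $Q_N$* of Refs. [1,2]. The degrees are drawn independently from $p(k)$, conditioned on having sum $\langle k\rangle N$. The network is then uniform among the labelled simple networks with these degrees.
2. *The assortative ensemble $R_N$.* The network is the disjoint union over $k$ of independent uniform $k$-regular networks with $Np(k)$ nodes.

Our results are expressed through the polynomials

$$f_k(y)=q\left[(1-y)^k-1+ky\right]-\frac k2y^2 \tag{1}$$

and the two functions

$$\beta(q)=\max_{0\le y\le q}\sum_kp(k)f_k(y),\qquad C(q)=\sum_kp(k)\,c_k,\quad c_k=\max_{0\le y\le q}f_k(y). \tag{2}$$

The derivative $f_k'(y)=k\{q[1-(1-y)^{k-1}]-y\}$ is concave, vanishes at $0$, and is nonpositive at $q$. Hence each maximum in Eq. (2) is attained at the largest stationary point. It follows that $\beta(q)>0$ exactly when $q\langle k(k-1)\rangle>\langle k\rangle$, and that $C(q)>0$ exactly when

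$$q>q_c=\frac1{K-1}.$$

Both functions are strictly increasing where they are positive, because the coefficient of $q$ at the maximizer is then positive.

The cycle rank $b(G)$ of a graph is its number of links, minus its number of nodes, plus its number of components. The *cyclic part* of $G$ is the union of the components that contain a cycle. The *excess* $x(G)$ is the number of links minus the number of nodes of the cyclic part. Standard arguments (see Appendix B) give the limits in probability

$$\frac{b(\hat G)}N,\ \frac{x(\hat G)}N\ \longrightarrow\ \begin{cases}\beta(q)&\text{in }Q_N,\\ C(q)&\text{in }R_N.\end{cases} \tag{3}$$

For $Q_N$ this also holds at $q=1$, where $\hat G=G$. Moreover, in both ensembles and for every graph $H$,

$$\mathbb P(G\text{ contains a copy of }H)\le e^{AN}N^{-x(H)}. \tag{4}$$

We also need two elementary counts. There are at most $4^N$ unlabelled forests with at most $N$ nodes, by the Catalan enumeration of plane forests. The number of ways of adding at most $u$ links to a graph with at most $N$ nodes is bounded by

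$$\sum_{j\le u}\frac{N^{2j}}{j!}\le e^NN^u. \tag{5}$$

## III. The entropy of reconstructible ensembles

Our main result is the following.

*For every degree distribution as in Sec. II and every $0<q<1$,*

$$\lim_{N\to\infty}\frac{\Sigma_N(q)}{N\ln N}=C(q). \tag{6}$$

*More precisely:*

*(i) If $\rho>C(q)$ and $G$ is uniform on at least $N^{\rho N}$ networks of $\mathcal G_N$, then the success probability of every rule tends to zero. This holds even if the rule knows $N$, $q$ and the ensemble.*

*(ii) If $0<\rho<C(q)$, there are sets of $N^{(\rho+o(1))N}$ networks, each with exactly $Np(k)$ nodes of degree $k$, on which the error probability of one rule tends to zero uniformly. This rule uses neither $N$ nor $q$.*

For instance, for $3$-regular networks,

$$C(q)=\frac{(2q-1)^3}{2q^2}\qquad\text{for }q\ge\frac12 .$$

In general $C$ and $\beta$ differ only in the order of the sum and the maximum. For $q>q_c$ the unique maximizer of $f_K$ is not a stationary point of any $f_k$ with $k<K$. Therefore $C(q)>\beta(q)$ in this range, unless the networks are regular.

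### A. The upper bound for arbitrary ensembles

Equation (6) has a combinatorial interpretation. Fix an integer $r$ and insert the links of $\hat G$ one at a time. We call a link a *forest link* if its endpoints are not yet connected, *short* if they are at distance at most $2r$, and *long* otherwise. Only the long links carry an entropy of order $\ln N$ each.

To prove this, we count the graphs with at most $N$ nodes and degrees at most $K$ that have at most $u$ long links in some order. Each of them can be described in three steps.

1. Specify the unlabelled forest formed by the forest links, and fix a labelling of it.
2. Specify the long links, in one of the ways counted by Eq. (5).
3. Repeatedly take the first unexamined pair of nodes at distance at most $2r$ in the current graph. Record one bit saying whether it is a link, and add it if so.

Step 3 ends after at most $NK^{2r}$ bits. It finds all the short links, because the earliest missing one would have its endpoints joined by at most $2r$ links already found. Hence there are at most $e^{AN}N^u$ such graphs.

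In Appendix A we prove the key estimate. For every $\varepsilon>0$ there is an $r$ such that, when the links are inserted in uniformly random order,

$$\mathbb P\big(\hat G\text{ has more than }[C(q)+\varepsilon]N\text{ long links}\big)\le\frac AN\qquad\text{for every }G\in\mathcal G_N. \tag{7}$$

The restriction to long links is essential. A union of cliques of $K+1$ nodes gives samples with cycle rank of order $N$ at every $q$, including those with $C(q)=0$.

Consequently there is a single set $\mathcal T$ of at most $e^{AN}N^{[C(q)+\varepsilon]N}$ graphs that contains the sample of each $G\in\mathcal G_N$ with probability at least $1-A/N$. For any rule $\psi$ and any set $\mathcal T$ we have

$$\sum_G\mathbb P\big(\hat G\in\mathcal T,\ \psi(\hat G)=G\mid G\big)\le\sum_{H\in\mathcal T}\sum_G\mathbb P(\psi(H)=G)\le|\mathcal T|. \tag{8}$$

The average success probability over $M$ networks is therefore at most $A/N+|\mathcal T|/M$. Taking $\varepsilon<\rho-C(q)$ proves (i), and with it the upper bound in Eq. (6).

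### B. Generating ensembles that approach the bound

We treat the two reference ensembles together. Let $(P_N,\gamma)$ be either $(R_N,C(q))$ or $(Q_N,\beta(q))$, and let $0<\rho<\gamma$.

1. *Drawing the lists.* For every sufficiently large $N$, draw a list $\mathcal L_N$ of $M_N=\lceil N^{\rho N}\rceil$ networks from $P_N$. All draws are independent, and the lists are then kept fixed.
2. *Drawing the network.* Given $N$, take a uniform entry of $\mathcal L_N$.
3. *Reconstructing the network.* Among the entries of all the lists that contain $\hat G$ as a subgraph, return one with the fewest nodes.

We call a sample *ambiguous* if it is contained in another entry with at most $N$ nodes. The rule is correct whenever the sample is not ambiguous. We now show that, for almost every choice of the lists, the probability $\delta_N$ of an ambiguous sample tends to zero.

Choose $\varepsilon>0$ with $\rho+2\varepsilon<\gamma$, and call a sample *rich* if $x(\hat G)\ge(\gamma-\varepsilon)N$. The probability of a sample that is not rich is an average over the $M_N$ independent entries. As a function of the lists it has mean $o(1)$, by Eq. (3), and variance at most $1/M_N$. These variances are summable, so it tends to zero almost surely.

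A rich sample has at least $(\gamma-\varepsilon)N$ links, so any entry containing it has at least $aN$ nodes. By Eq. (4), an independent entry of size between $aN$ and $N$ contains it with probability at most $e^{AN}N^{-(\gamma-\varepsilon)N}$. There are at most $NM_N$ such entries. Thus the probability of a rich and ambiguous sample has expectation at most $e^{AN}N^{-\varepsilon N}$. This is summable in $N$, and we conclude that $\delta_N\to0$ almost surely.

Now take $P_N=R_N$ and fix lists with $\delta_N\to0$. Discard every entry whose sample is ambiguous with probability larger than $\sqrt{\delta_N}$. By Markov's inequality this removes a fraction at most $\sqrt{\delta_N}$ of $\mathcal L_N$, and it creates no new ambiguity. For large $N$ the remaining entries are distinct, since the sample of a repeated entry is always ambiguous. This proves (ii) and completes the proof of Eq. (6).

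Since the rule does not use $N$, these ensembles can be mixed with any prior $\pi(N)$ on the allowed sizes $N\ge N_0$. In the resulting grand canonical ensemble the exact size and all the links are recovered, with an error probability that vanishes as $N_0\to\infty$.

## IV. The entropy at and below the percolation threshold

For $q\le q_c$, Eq. (6) only says that $\Sigma_N=o(N\ln N)$. In fact the entropy is not even extensive, although it exceeds every power $N^{1-\varepsilon}$.

*There are constants $a,A>0$, depending on $p$ and $q$, such that for large $N$*

$$Ne^{-A\ln N/\ln\ln N}\le\Sigma_N(q)\le Ne^{-a\ln N/\ln\ln N}\qquad\text{if }0<q<q_c, \tag{9}$$

$$N(\ln N)^{-20}\le\Sigma_N(q_c)\le N(\ln N)^{-1/2+o(1)}. \tag{10}$$

In this section the rule is allowed to know $N$.

### A. The upper bounds

There are at most $t^{Kt}$ graphs with $t$ nodes and degrees at most $K$. Put $t_0=\lfloor\ln N/(2K\ln\ln N)\rfloor$. The components of $\hat G$ with at most $t_0$ nodes belong to at most $t_0\sqrt N$ isomorphism types. Their multiplicities can therefore be chosen in at most $(N+1)^{t_0\sqrt N}$ ways.

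To a component with $t>t_0$ nodes we assign the weight $w=(K+1)t\ln t$. The sum of $e^{-w}$ over all such types is at most $\sum_{t\ge2}t^{-t}<1/2$. Summing a geometric series, at most $2e^W$ finite sequences of these components have total weight at most $W$.

In any $G\in\mathcal G_N$, the size of the sampled component of a node is stochastically dominated by the total size $Z$ of a branching process. Its root has $\mathrm{Bin}(K,q)$ children and its other nodes have $\mathrm{Bin}(K-1,q)$ children. By Markov's inequality, with probability at least $3/4$ the total weight is at most

$$W=4(K+1)N\,\mathbb E\big[\ln Z;\,Z>t_0\big].$$

Let $\mathcal T$ be the set of samples satisfying this bound. Each network recovered with probability at least $1/2$ contributes at least $1/4$ to the left side of Eq. (8). Hence

$$\Sigma_N(q)\le W+t_0\sqrt N\ln(N+1)+\ln8 .$$

The classical tail bounds are $\mathbb P(Z>t)\le Ae^{-at}$ for $q<q_c$ and $\mathbb P(Z>t)\le At^{-1/2}$ for $q=q_c$ (Ref. [19], Sec. 10.1). They give $W\le ANe^{-at_0}$ and $W\le ANt_0^{-1/2}\ln t_0$ respectively, which proves both upper bounds.

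### B. Ensembles formed by indexed blocks

We use the following fact [20]. For large even $n$, a uniform pairing of $K$ stubs on each of $n$ nodes gives a simple $3$-edge-connected graph with probability bounded away from zero. There are $(Kn-1)!!$ pairings, and at most $n!(K!)^n$ of them give the same unlabelled graph. Hence for large even $n$ there are at least $n^{n/3}$ unlabelled $K$-regular graphs of this kind.

Put $m=2\lceil\log_2N\rceil$. Suppose that every word of $m$ bits is represented by a connected $K$-regular *block*, and that all blocks have the same even number $D=N^{o(1)}$ of nodes. We form a network from $J=\lfloor Np(K)/(2D)\rfloor$ blocks. The remaining nodes of degree $K$ form one $3$-edge-connected component, and for each $k<K$ we add a $k$-regular graph on $Np(k)$ nodes.

Suppose also that words can be read from the sample with two guarantees. No word absent from the network is ever read. Each block yields its word on an event of probability at least $\alpha=N^{-o(1)}$ that depends only on its own nodes.

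Choose distinct elements $\xi_1,\dots,\xi_J$ of the field with $2^{m/2}$ elements, and a polynomial $\varphi$ of degree less than $\lfloor\alpha J/2\rfloor$. Let block $i$ represent the word $(\xi_i,\varphi(\xi_i))$. With high probability at least $\alpha J/2$ words are read, and interpolation then determines $\varphi$ and the network. In particular different polynomials give different networks, so that

$$\Sigma_N(q)\ge\lfloor\alpha J/2\rfloor\ln N\ge a\,\frac\alpha D\,N\ln N. \tag{11}$$

For Eq. (9), take $D=O(\ln N/\ln\ln N)$ with $D^{D/3}\ge2^m$, and represent different words by different connected $K$-regular graphs. We read the $K$-regular components of the sample that have $D$ nodes. These are exactly the blocks that were entirely sampled, so $\alpha=q^D$ and the lower bound follows.

At $q=q_c$ it is much better to scatter the bits of a word over a larger block, and let a critical cluster collect them. In Appendix C we construct such blocks with $D\le m^{16+o(1)}$ and $\alpha\ge am^{-4}$. Equation (11) then gives the lower bound in Eq. (10).

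## V. Consequences for inference with the maximum entropy ensemble

Let $\mathcal U$ be the set of graphs with at most $N$ nodes and cycle rank at most $[\beta(q)+\varepsilon]N$. By Eq. (3), the sample of $Q_N$ lies in $\mathcal U$ with high probability. Choosing a spanning forest and using Eq. (5) gives

$$|\mathcal U|\le(4e)^NN^{[\beta(q)+\varepsilon]N}. \tag{12}$$

### A. The number of links that cannot be reconstructed

Let $G'$ be a guess, with any number of nodes. Its number of *missed links* is the least number of links that must be removed from $G$ so that the remaining links form a graph isomorphic to a subgraph of $G'$. Put $\Delta=\beta(1)-\beta(q)$.

*Let $G$ be drawn from $Q_N$ and let $\varepsilon>0$. For every fixed $\lambda$, every rule returning at most $\lambda N$ links misses at least $(\Delta-\varepsilon)N$ links with high probability. Conversely, if $\lambda$ is large enough depending on $\varepsilon$, one such rule misses at most $(\Delta+\varepsilon)N$ links with high probability. In both statements the rule may know $N$.*

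For the lower bound we may condition on the randomness of the rule and assume $\Delta>3\varepsilon$. Consider the networks for which some sample in $\mathcal U$ leads to at most $(\Delta-3\varepsilon)N$ missed links. Each is specified by that sample, a subset of the links of the guess, and the missed links. By Eqs. (5) and (12) there are at most $e^{AN}N^{[\beta(1)-2\varepsilon]N}$ of them. With high probability $x(G)\ge[\beta(1)-\varepsilon]N$, and by Eq. (4) each network with this property has probability at most $e^{AN}N^{-[\beta(1)-\varepsilon]N}$. The product of the two bounds tends to zero, and $\varepsilon$ is arbitrary.

For the converse, add $N$ isolated nodes to $\hat G$ and hang a complete $K$-ary tree of depth $r$ from every node. This is the guess. Let $H$ be the cyclic part of $\hat G$, with $n_H$ nodes, and let $n_c$ be the number of components of $G$. Contract $H$ to one node of $G$ and take a rooted spanning forest in which this node is a root. The forest has at least $N-n_H-n_c$ links.

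Remove the forest links whose depth lies in the least populated class modulo $r$. The remaining pieces embed in the hanging trees, compatibly with the identity map on $H$. Thus at most $b(G)-x(\hat G)+N/r$ links are missed. Equation (3) completes the proof for $r>1/\varepsilon$.

When $q\langle k(k-1)\rangle\le\langle k\rangle$ we have $\Delta=\beta(1)$, and the same construction with $H$ empty attains this value. In this range the sample gives no improvement of order $N$ over a guess that knows only the size of the network.

### B. An ensemble with an all-or-nothing transition

The sample cannot always reveal whether the limitation just found applies.

*Let $0<q_\star<1$ satisfy $\beta(q_\star)>0$. There is a sequence of exchangeable ensembles, lying in $\mathcal G_N$ with high probability, with two properties. For every fixed $q<q_\star$, the total variation distance between its sample and the sample of $Q_N$ tends to zero. For every fixed $q_\star<q<1$, the network is reconstructed exactly with high probability, without knowledge of $N$ or $q$.*

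We use the lists of Sec. III B with $P_N=Q_N$ and $\rho=\beta(q_\star)$, without discarding any entry. The fraction of entries outside $\mathcal G_N$ has summable expectation (see Appendix B), so it vanishes almost surely. For $q>q_\star$ we have $\beta(q)>\rho$, and reconstruction has already been proved.

For $q<q_\star$, choose $\varepsilon$ with $\beta(q)+2\varepsilon<\rho$. Let $\mu$ be the law of the sample of $Q_N$, and $\mu'$ the law of the sample of a uniform entry of $\mathcal L_N$. Each $\mu'(H)$ is an average of $M_N$ independent variables in $[0,1]$ with mean $\mu(H)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{H\in\mathcal U}|\mu'(H)-\mu(H)|\le\sum_{H\in\mathcal U}\sqrt{\frac{\mu(H)}{M_N}}\le\sqrt{\frac{|\mathcal U|}{M_N}} .$$

The right side is summable in $N$ by Eq. (12). The total variation distance is at most the sum on the left plus $\mu(\mathcal U^c)$, so it tends to zero almost surely.

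Almost every choice of the lists therefore works for all rational $q\neq q_\star$ at once. The other values follow by monotonicity: further subsampling cannot increase the total variation distance, and enlarging a sample cannot make it ambiguous.

## VI. Conclusions

In this paper we have determined, for bounded degree distributions and fixed sampling probability, the structural entropy compatible with exact reconstruction from one induced subgraph. Above $q_c=1/(K-1)$ it is asymptotic to $C(q)N\ln N$. This value is approached by ensembles in which nodes link only to nodes of the same degree, and not knowing the size of the network costs nothing at this order. At and below $q_c$ the entropy is subextensive. For the maximum entropy ensemble, no inference method returning a sparse guess can miss fewer than $[\beta(1)-\beta(q)-o(1)]N$ links.

We have not determined the exact power of the logarithm in Eq. (10), nor the constant in the exponent of Eq. (9). The rule of Sec. III B is an exhaustive search, and it remains open whether $C(q)$ can be approached with a polynomial time rule.

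## Appendix A: Derivation of the bound on the number of long links

Here we prove Eq. (7) for an arbitrary fixed $G\in\mathcal G_N$. We use two inequalities for increasing events of finitely many independent binary variables (Ref. [19], Chap. 2). By the Harris inequality, the probability that none of several such events occurs is at least the product of the probabilities of their complements. By the van den Berg–Kesten inequality, the probability that two such events are witnessed by disjoint sets of variables is at most the product of their probabilities.

**Reduction to disjoint paths.** Give each link of $G$ an independent time $\tau_{ij}$, uniform in $[0,1]$, and insert the links of $\hat G$ in order of time. A path is *$s$-open* if all its nodes are sampled and all its links have time less than $s$.

Let $\Lambda_{ij}$ be the event that there are two node-disjoint $\tau_{ij}$-open paths of $r$ nodes each, one starting at $i$ and one at $j$. If $(i,j)$ is long, the two ends of a shortest earlier path from $i$ to $j$ provide such paths. So the number of long links is at most

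$$X=\sum_{(i,j)}\mathbf 1(\Lambda_{ij}),$$

where the sum runs over the links of $G$. Each term depends only on the variables within distance $r$ of its link. Since the degrees are bounded, $\operatorname{Var}X\le AN$.

Now mark each node independently with probability $0<h<1$. For fixed $s$, let $E_{i\to j}$ be the event that an $s$-open path avoiding $j$ joins $i$ to a marked node, possibly $i$ itself. Given $\tau_{ij}=s$ and $\Lambda_{ij}$, both paths contain a marked node with probability $\theta=[1-(1-h)^r]^2$. In that case $E_{i\to j}$ and $E_{j\to i}$ have disjoint witnesses. Therefore

$$\theta\,\mathbb EX\le\int_0^1\sum_{(i,j)}\mathbb P(E_{i\to j})\,\mathbb P(E_{j\to i})\,ds. \tag{A1}$$

**Message passing.** Let $\partial i$ be the set of neighbours of $i$. For messages $\sigma_{i\to j}\in[0,q]$ define

$$\Phi_{i\to j}(\sigma)=q\Big[1-(1-h)\prod_{l\in\partial i\setminus j}(1-s\sigma_{l\to i})\Big].$$

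The map $\Phi$ is increasing and takes values in $[qh,q]$. Its iterates starting from zero thus increase to a fixed point $\sigma(s)$. We claim that

$$\mathbb P(E_{i\to j})\le\sigma_{i\to j}(s). \tag{A2}$$

Let $E^t_{i\to j}$ be the same event restricted to paths of at most $t$ nodes, so that $E^0_{i\to j}$ is empty. The event $E^{t+1}_{i\to j}$ requires that $i$ is sampled. It also requires that $i$ is marked, or that $\{\tau_{il}<s\}\cap E^t_{l\to i}$ occurs for some $l\in\partial i\setminus j$. The events $E^t_{l\to i}$ involve neither $i$ nor its links. The Harris inequality now gives $\mathbb P(E^t_{i\to j})\le[\Phi^t(0)]_{i\to j}$ by induction, which proves Eq. (A2).

Next we check that $\sigma(s)$ is smooth. A product of nonnegative decreasing affine functions is convex, so each coordinate of $\lambda\mapsto\Phi(\lambda\sigma)$ is concave on $[0,1]$. If two fixed points had $\lambda=\min\sigma_{i\to j}/\sigma'_{i\to j}<1$, we would have

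$$\sigma\ge\Phi(\lambda\sigma')\ge\lambda\sigma'+(1-\lambda)qh$$

in every coordinate, contradicting the choice of $\lambda$. So the fixed point is unique, and by compactness it is continuous in $s$.

Concavity also shows that the nonnegative Jacobian matrix $\Phi'$ at the fixed point satisfies $\Phi'\sigma\le\sigma-qh\le(1-h)\sigma$. Its spectral radius is therefore at most $1-h$. By the implicit function theorem, $\sigma(s)$ is continuously differentiable.

**The Bethe function.** Define

$$F(\sigma,s)=q\sum_i\Big[(1-h)\prod_{l\in\partial i}(1-s\sigma_{l\to i})-1+s\sum_{l\in\partial i}\sigma_{l\to i}\Big]-s\sum_{(i,j)}\sigma_{i\to j}\sigma_{j\to i}.$$

Direct differentiation gives

$$\frac{\partial F}{\partial\sigma_{j\to i}}=s\,(\Phi_{i\to j}-\sigma_{i\to j}),\qquad\frac{\partial F}{\partial s}=\sum_i\sum_{j\in\partial i}\sigma_{j\to i}\Phi_{i\to j}-\sum_{(i,j)}\sigma_{i\to j}\sigma_{j\to i}.$$

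At the fixed point the first expression vanishes and the second equals $\sum_{(i,j)}\sigma_{i\to j}\sigma_{j\to i}$. Since $F(\sigma,0)=-qhN$, Eqs. (A1) and (A2) yield

$$\theta\,\mathbb EX\le F(\sigma(1),1)+qhN. \tag{A3}$$

**Symmetrization of the messages.** At $s=1$, in the variables $z_{i\to j}=1-\sigma_{i\to j}\in[1-q,1]$, we have

$$F=q\sum_i\Big[(1-h)\prod_{l\in\partial i}z_{l\to i}-1\Big]+\sum_{(i,j)}\Big[2q-1+(1-q)(z_{i\to j}+z_{j\to i})-z_{i\to j}z_{j\to i}\Big].$$

Starting from the fixed point, we follow the curve $z_{i\to j}(t)=z_{i\to j}^{1-t}z_{j\to i}^{t}$. The products $z_{i\to j}(t)z_{j\to i}(t)$ are constant along it. Every other nonconstant term is an exponential in $t$ with a positive coefficient. Hence $F$ is convex in $t$.

The derivative of $F$ vanishes at $t=0$, because the fixed point is stationary. So its value at $t=0$ is at most its value at $t=1/2$. At $t=1/2$ the two messages on a link share a common value $y_{ij}=1-\sqrt{z_{i\to j}z_{j\to i}}\in[0,q]$. Replacing $1-h$ by $1$, we obtain

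$$F(\sigma(1),1)\le\sum_i\Big\{q\Big[\prod_{l\in\partial i}(1-y_{il})-1+\sum_{l\in\partial i}y_{il}\Big]-\frac12\sum_{l\in\partial i}y_{il}^2\Big\}.$$

The arithmetic–geometric mean inequality gives $\prod_l(1-y_{il})\le k_i^{-1}\sum_l(1-y_{il})^{k_i}$. The term of node $i$ is therefore at most $k_i^{-1}\sum_lf_{k_i}(y_{il})\le c_{k_i}$. Inserting this into Eq. (A3) gives

$$\mathbb EX\le\frac{\sum_ic_{k_i}+hN}{[1-(1-h)^r]^2}. \tag{A4}$$

For $G\in\mathcal G_N$ we have $\sum_ic_{k_i}=C(q)N+O(N^{2/3})$. Choosing first $h$ small and then $r$ large makes $\mathbb EX\le[C(q)+\varepsilon/2]N$ for large $N$. Chebyshev's inequality gives Eq. (7).

## Appendix B: Derivation of Eqs. (3) and (4)

In $Q_N$ the conditioning event has probability at least $(N+1)^{-K}$, since it contains the most likely value of the empirical degree distribution, namely $p$. By Hoeffding's inequality, the probability that $G\notin\mathcal G_N$ is then at most $2K(N+1)^Ke^{-2N^{1/3}}$.

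Uniform simple networks with bounded degrees, whose degree frequencies tend to $p$, converge locally in probability to a branching tree [21]. Its root has degree law $p(k)$, and its other nodes have degree law $kp(k)/\langle k\rangle$. On this tree, let $y$ be the probability that a link leads to an infinite sampled branch. It is the largest solution in $[0,q]$ of

$$y=q\Big[1-\sum_k\frac{kp(k)}{\langle k\rangle}(1-y)^{k-1}\Big],$$

and so it is a maximizer in the definition of $\beta(q)$.

For fixed $t$, consider the numbers of nodes and of links in sampled components with at most $t$ nodes. They are sums of bounded local functions, with variance $O(N)$ given $G$. Their densities therefore converge to the values on the tree, and only $o(N)$ of these components contain a cycle. There are at most $N/t$ larger components. Letting $t\to\infty$, the number of components per node of $G$ converges in probability to

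$$q\sum_kp(k)(1-y)^k-\frac{\langle k\rangle}2(q-y)^2,$$

and $b(\hat G)-x(\hat G)=o(N)$ in probability. Adding the density $q^2\langle k\rangle/2$ of links and subtracting the density $q$ of nodes gives $\sum_kp(k)f_k(y)=\beta(q)$. This argument also applies at $q=1$. Applying it to each regular part of $R_N$ gives $C(q)$, which proves Eq. (3).

For Eq. (4), condition on the degrees and let $L$ be the number of links. In a uniform pairing of the stubs, $j\le L$ specified links are all present with probability at most

$$\frac{K^{2j}}{(2L-1)(2L-3)\cdots(2L-2j+1)}\le\Big(\frac{eK^2}L\Big)^j\le e^{AN}N^{-j}.$$

For bounded degrees and large $N$, the pairing is simple with probability bounded away from zero [20]. So the last bound also holds in $Q_N$ and, multiplying over the regular parts, in $R_N$. If the cyclic part of $H$ has $n_H$ nodes, it has at most $N^{n_H}$ placements in $G$. Summing over them gives Eq. (4).

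## Appendix C: Construction of the critical blocks

Here $q=q_c$. Choose an even $g=O(\ln m/\ln\ln m)$ with $g^{g/3}\ge2m$, so that $q^g=m^{-o(1)}$. Take $2m$ different $3$-edge-connected $K$-regular graphs with $g$ nodes, indexed by $(i,v)\in\{1,\dots,m\}\times\{0,1\}$. Remove one link from each, and call the resulting connected graphs *markers*. They are pairwise nonisomorphic, since joining the two deficient nodes restores the original graph. To *splice* a marker into a link means to remove that link and join its endpoints to the two deficient nodes, one to each.

A *template* is a simple $3$-edge-connected $K$-regular graph with $n=m^{16}$ nodes, in which some links carry an index in $\{1,\dots,m\}$. The block of the word $(v_1,\dots,v_m)$ is obtained by splicing the marker $(i,v_i)$ into every link of index $i$. It is $K$-regular. Its size $D\le n(1+Kg/2)=m^{16+o(1)}$ is even and does not depend on the word.

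**Reading a word.** In the network of Sec. IV B, every induced copy of a marker is a spliced marker. Indeed, such a copy lies in a $K$-regular component and has exactly two outgoing links. It cannot lie in the large $3$-edge-connected component. Nor can it contain a template node, because a set containing some but not all the template nodes of a block has at least three outgoing links. Being connected and having $g$ nodes, it must coincide with a spliced marker.

We read a word whenever one component of the sample contains markers of all $m$ indices. By the previous paragraph, no false word is ever read.

**Choosing the template.** Consider the sampled cluster of node $1$ of the template, formed using only links without an index. It suffices that, for every $i$, an entirely sampled marker of index $i$ is attached to this cluster. The probability of this event does not depend on the word. We show that it is at least $am^{-4}$ on average over a random template.

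Draw a uniform pairing, conditioned on being simple and $3$-edge-connected. Give each link, independently with probability $\delta=m^{-2}$, a uniformly random index. With probability $q$ node $1$ is sampled. In that case we declare its $K$ stubs active and perform $T=m^4$ steps, each of which uses up one active stub:

1. If its link has an index, test whether the marker is entirely sampled, and go no further.
2. Otherwise test the node at the other end. If it is sampled, activate its other $K-1$ stubs.

A *collision* occurs when the other end of the link is a node that has already been met. Until the first collision each step examines new variables. The outcomes can therefore be taken from a sequence of $T$ independent, identically distributed outcomes, drawn in advance and independently of the pairing. Three estimates complete the argument.

First, for any fixed sequence, a collision has probability $O(T^2/n)=O(T^{-2})$ in the uniform pairing. The conditioning changes this by at most a constant factor.

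Second, the probability that some index has no entirely sampled marker in the sequence is at most

$$m\exp(-T\delta q^g/m)=m\exp(-m^{1-o(1)})=o(1/T).$$

Third, the number of active stubs changes by $K-2$ with probability $q_c(1-\delta)$, and by $-1$ otherwise. These increments have mean $-\delta=-T^{-1/2}$ and variance tending to $K-2>0$. By the central limit theorem their sum is nonnegative with probability at least a positive constant. When the sum is nonnegative, the cyclic shift starting just after a minimum of the partial sums has all its partial sums nonnegative. All $T$ shifts have the same law, so with probability at least $a/T$ the exploration never runs out of active stubs.

Subtracting the first two probabilities from the third, the required event has average probability at least $q[a/T-o(1/T)]$. Some template does at least as well as the average. For this template $\alpha\ge am^{-4}$, as used in Sec. IV B.
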